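# Density of matching priors on the line and the circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior is matching at level $1-\alpha$ when its $1-\alpha$ credible region has frequentist coverage at least $1-\alpha$ at every parameter value. Fixed-point arguments show that such priors exist in many models. We ask what the matching property says about the prior. For ordinary credible balls, centred at the posterior mean and randomized only on their boundary, it says nothing above the scale $n^{-1/2}$. In a regular model on the line or the circle, for all large $n$, every probability measure lies within Wasserstein distance $C/\sqrt n$ of an exact matching prior, and this rate is optimal. In particular, a normal mean has proper exact matching priors at every level and every sample size. The proof writes the coverage error as the divergence of a flux, and shows that an asymmetric periodic pattern of atoms can cancel the flux created by a sloping prior.

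## 1. Introduction

A matching prior makes one set estimator both a credible region and a confidence set. The property is often used to select a default prior, which presupposes that few priors have it. Two of the three main strands of the literature support that view.

The first strand obtains exact matching from symmetry. It leads to the flat prior in location models and to right Haar measure in group models (Lindley, 1958; Severini et al., 2002).

The second fixes a smooth prior and expands the coverage in powers of $n^{-1/2}$. For a scalar parameter, one-sided intervals then select Jeffreys' prior (Welch and Peers, 1963). Two-sided intervals lead to a second-order differential equation (Peers, 1968; Sweeting, 2001; Datta and Mukerjee, 2004).

The third strand proves exact finite-sample existence without symmetry. Müller and Norets (2016a) do this on finite parameter spaces. Duanmu, Roy and Smith (2020) do it on compact spaces, for credible regions that depend continuously on the data and the prior. Ordinary credible balls lack this continuity, so their theorem is applied to smoothed versions. These theorems do not say where in the space of priors the matching priors lie.

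We show that, for ordinary credible balls in regular one-parameter models without boundary, they lie everywhere: they form an $O(n^{-1/2})$-net in the space of all priors. Even existence here falls outside the earlier theorems, because the balls are not smoothed and the line is not compact. Credibility and coverage can also be reconciled by enlarging the region (Müller and Norets, 2016b). We keep the rule that forms the region fixed, and move only the prior.

The proof starts from the fact, also used by Müller and Norets (2016a), that coverage errors average to zero under the prior. We turn it into a local conservation law. The use of fine structure to escape an equation that constrains smooth objects is in the spirit of Nash (1954). The production of a current by periodic asymmetry is familiar from ratchets in physics (Reimann, 2002). We use no results from either source.

## 2. Methodological questions

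Two questions guide the paper: *(i) does exact matching single out a prior, at least in large samples, and (ii) must a matching prior for a location parameter be improper?*

For a normal mean, the smooth theory suggests that both answers are yes. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $z=\Phi^{-1}(1-\alpha/2)$. For a fixed smooth positive prior density $p$, a routine expansion gives the coverage of the credible ball as
$$1-\alpha-z\phi(z)\,\frac{p''(\theta)}{n\,p(\theta)}+o(1/n).$$
To avoid undercoverage, $p$ must be concave on the whole line, and hence constant. The Gaussian example of Duanmu, Roy and Smith accordingly uses the flat prior, which lies outside their framework of probability measures.

Both answers are no once the prior may have atoms and depend on $n$, as the fixed-point theorems allow.

## 3. Confidence sets and credible balls

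### 3.1. Models and preliminaries

The parameter space $\Theta$ is either $\mathbb R$ or the unit circle in $\mathbb R^2$, parametrized by angle. Write $d$ for distance along $\Theta$, and $W_1$ for the infimum of $\mathbb E\,d$ over couplings.

We observe $n$ independent draws from a density $q_\theta$ with respect to a $\sigma$-finite Borel measure $\nu$ on a separable metric space. The sample has density $q^n_\theta$ and law $P^n_\theta$.

**Assumption 1.**

1. The map $\theta\mapsto\sqrt{q_\theta}\in L^2(\nu)$ has a uniformly continuous derivative $\zeta_\theta$. The Fisher information $I(\theta)=4\|\zeta_\theta\|^2$ is bounded away from $0$ and $\infty$.
2. For some $c>0$ and all $\theta,\theta'$, we have $\int\sqrt{q_\theta q_{\theta'}}\,d\nu\le \exp\{-c\min(d,d^2)\}$, where $d=d(\theta,\theta')$.

### 3.2. Credible balls and matching priors

A randomized set estimator is described by its acceptance probability $\psi(\theta,x)\in[0,1]$.

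**Definition 1 (Credible ball).** Let $M(x)$ be the posterior mean in the ambient Euclidean space. Let $r(x)$ be the least radius at which the closed Euclidean ball about $M(x)$ has posterior probability at least $1-\alpha$. A *$1-\alpha$ credible ball* is a jointly measurable $\psi$ that equals $1$ when $|\theta-M(x)|<r(x)$, equals $0$ when $|\theta-M(x)|>r(x)$, and has posterior expectation exactly $1-\alpha$.

The only freedom is on the boundary, where different points may be accepted with different probabilities. Any convention may be used for samples of zero marginal density.

**Definition 2 (Matching prior).** A probability measure $\Pi$ on $\Theta$ is *matching* if it has a $1-\alpha$ credible ball with $\int\psi(\theta,x)\,P^n_\theta(dx)\ge1-\alpha$ for every $\theta\in\Theta$.

This is the notion of matching used by Müller and Norets and by Duanmu, Roy and Smith. Credibility is exact, so coverage must equal $1-\alpha$ at every atom of $\Pi$.

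## 4. Main result: every prior is close to a matching prior

**Theorem 1.** *Suppose Assumption 1 holds, and let $\alpha\in(0,1)$. There are constants $C$ and $n_0$ with the following property. For every $n\ge n_0$ and every probability measure $\mu$ on $\Theta$, there are a matching prior $\Pi$ and a coupling $(\theta,\theta')$ of $\mu$ and $\Pi$ such that*
$$\mathbb P\{d(\theta,\theta')>u/\sqrt n\}\le Ce^{-u/C},\qquad u>0 .$$
*In particular, $W_1(\mu,\Pi)\le C^2/\sqrt n$.*

The constants do not depend on $\mu$, and the matching is exact at each $n$. Thus every prior, including every point mass, is a weak limit of matching priors. The rate cannot be improved.

**Proposition 1.** *Under Assumption 1, if $\Pi_n$ is matching at sample size $n$, then $\liminf_n\sqrt n\,W_1(\delta_{\theta_0},\Pi_n)>0$ for every $\theta_0$.*

The proofs are in Section 11.

## 5. Applications

### 5.1. The normal mean

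**Corollary 1.** *For the model $N(\theta,1)$, $\theta\in\mathbb R$, Theorem 1 holds for every $n\ge1$, with $C$ depending only on $\alpha$. Every credible ball of the resulting prior is a confidence set.*

For example, take $n=1$ and $\mu=\delta_0$. We obtain a proper prior with exponential tails whose 95% credible interval has coverage at least 95% at every real $\theta$.

### 5.2. Other models

On the line, Assumption 1 holds for the logistic and Laplace location families, and for exponential lifetimes parametrized by the log rate. Their affinities are $(d/2)/\sinh(d/2)$, $(1+d/2)e^{-d/2}$ and $1/\cosh(d/2)$, respectively.

On the circle, it holds for every identifiable model that is continuously differentiable in quadratic mean and has positive information. The data may be discrete. One example has three outcomes with probabilities $\frac13+\frac16\cos(\theta-2\pi j/3)$, $j=0,1,2$.

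## 6. Constructions

We first work with one observation $X\sim N(t,1)$, which is the local limit of every model above. This section gives the steps of the construction. Their proofs are in Sections 9 and 10.

### 6.1. Priors close to a lattice

Fix a positive integer $N$ and a spacing $h>0$. A *configuration* is a pair $\omega=(y,v)\in\ell^\infty(\mathbb Z)^2$ with supremum norm $\|\omega\|<1/4$. It defines a possibly improper prior with atoms and weights
$$t_j=h(j+y_j),\qquad w_0=h,\qquad w_{j+1}=e^{v_j}w_j .$$
Write $m(x)=\sum_jw_j\phi(x-t_j)$, $p_j(x)=w_j\phi(x-t_j)/m(x)$ and $M=\sum_jt_jp_j$. Then $M(x)=x+m'(x)/m(x)$ and $p_j'=(t_j-M)p_j$. The derivative $M'$ is the posterior variance, so $M$ is an increasing bijection of $\mathbb R$.

We define a candidate for the credible ball. Put $\psi_j(x)=1$ for the $N$ atoms nearest to $M(x)$. Give the next nearest atom the value that makes $\sum_jp_j\psi_j=1-\alpha$, and give all others the value $0$. Explicitly, let
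$$x_j=M^{-1}\Big(\frac{t_j+t_{j+N}}2\Big),\qquad x_j'=M^{-1}\Big(\frac{t_j+t_{j+N+1}}2\Big),$$
$$R_j(x)=(1-\alpha)m(x)-\sum_{i=j+1}^{j+N}w_i\phi(x-t_i).$$
Then, away from the switching points $x_i$ and $x_i'$,
$$w_j\phi(x-t_j)\psi_j(x)=\begin{cases}R_{j-N-1}(x),&x'_{j-N-1}<x<x_{j-N},\\ w_j\phi(x-t_j),&x_{j-N}<x<x_j,\\ R_j(x),&x_j<x<x_j',\\0,&\text{otherwise.}\end{cases}\tag{1}$$

**Definition 3.** A configuration is *admissible* if the following hold.

(a) Away from switching points, the value given to the $(N+1)$th nearest atom lies in $(0,1)$.

(b) For all $j$ and $t\in[t_j,t_{j+1}]$, we have $\mathbb P_t\{t+t_{j-N}<2M(X)<t+t_{j+N+1}\}>1-\alpha$.

Under (a), the candidate gives the values of the credible ball at the atoms. On the event in (b), with $t_j<t<t_{j+1}$, the closed ball about $M(X)$ through $t$ contains at most $N$ atoms. So $t$ is interior to the credible ball. Thus (b) gives coverage at every point that is not an atom.

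### 6.2. The coverage flux

Let $Z_j=\mathbb E_{t_j}\psi_j(X)-(1-\alpha)$ be the coverage error at $t_j$. Define
$$F_{il}=\int p_ip_l(\psi_i-\psi_l)\,m\,dx,\qquad J_j(\omega)=\frac1{w_j}\sum_{i\le j<l}F_{il}.\tag{2}$$
Since $F_{il}=-F_{li}$ and $\sum_lF_{jl}=w_jZ_j$,
$$w_jZ_j=w_jJ_j-w_{j-1}J_{j-1}.\tag{3}$$
We call $J$ the *flux*. If it vanishes, every atom has coverage exactly $1-\alpha$. Neither $Z$ nor $J$ changes when all weights are multiplied by a constant.

**Lemma 1.** *The map $\omega\mapsto J(\omega)\in\ell^\infty$ is $C^1$, commutes with index shifts, and vanishes at $0$. Each $J_j$ is continuous under coordinatewise convergence. The derivative $DJ(0)$ is convolution with a pair of summable sequences.*

**Lemma 2.** *For every large $N$ there is $h=h_N$, with $Nh=2z+O(h^2)$, such that $R_0(x_0')=h^3$ at $\omega=0$. For this $h$ there is $\varepsilon\in(0,1/4)$ such that every $\omega$ with $\|\omega\|\le\varepsilon$ is admissible.*

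From now on $h=h_N$. Each atom has two degrees of freedom and imposes one equation. The next lemma says that positions and weights together can correct any small flux.

**Lemma 3.** *For every large $N$, $DJ(0)$ has a right inverse given by convolution with summable sequences.*

### 6.3. Steering the prior

The remaining freedom lets the weights grow or decay geometrically without disturbing coverage.

**Lemma 4.** *For every large $N\equiv1\pmod 4$, there are arbitrarily small $4$-periodic configurations $\omega^+$ and $\omega^-$ with $J(\omega^\pm)=0$, whose sequences $v$ have means $\bar v>0$ and $-\bar v$.*

Fix $N$ and $\varepsilon$ satisfying Lemmas 2–4. We join long blocks of the two patterns and repair the seams with Lemma 3. For a block length $L$, put
$$V_b(\omega)=\sum_{j=bL}^{(b+1)L-1}v_j=\log\frac{w_{(b+1)L}}{w_{bL}} .$$

**Proposition 2.** *There are $L\in4\mathbb N$, $\eta>0$, and a map*
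$$\Omega:[-1,1]^{\mathbb Z}\times[-\eta,\eta]^{\mathbb Z}\to\{\omega:\|\omega\|\le\varepsilon/2\},$$
*continuous for the product topologies, such that:*

1. *$J(\Omega(s,e))=e$;*
2. *shifting $s$ by one place and $e$ by $L$ places shifts $\Omega(s,e)$ by $L$ places;*
3. *$V_b(\Omega(s,e))\ge1$ if $s_b=1$, and $V_b(\Omega(s,e))\le-1$ if $s_b=-1$.*

The control $s$ will make the prior follow $\mu$. The input $e$ will cancel the difference between the actual model and its Gaussian limit.

## 7. Discussion

Exact matching for credible balls cannot by itself select a default prior. The restrictions found in the asymptotic theory come from combining matching with smoothness.

The freedom we have found is in the prior rather than in the reported interval. In the normal model, taking $N$ large and $\varepsilon$ small keeps the endpoints within any prescribed multiple of $n^{-1/2}$ of $\bar x\pm z/\sqrt n$.

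Our priors are atomic and depend on $n$ and $\alpha$. The constant $C$ is not explicit and is presumably large. The proof uses the sharp edge of the ball, so it does not cover the smoothed balls of Duanmu, Roy and Smith. It also does not cover higher dimensions, or intervals with endpoints, where there is no lattice solution to perturb. We leave these cases open.

## 8. Guide to supplementary material

Section 9 studies the lattice and proves Lemmas 1–3. Section 10 proves Lemma 4 and Proposition 2. Section 11 transfers the construction to general models and proves the main results.

We use two classical theorems.

- **Wiener's lemma.** If an absolutely convergent Fourier series has no zero, its reciprocal also has an absolutely convergent Fourier series.
- **The Kakutani–Fan–Glicksberg theorem** (Glicksberg, 1952). Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff locally convex space. A correspondence from $\mathcal K$ to itself with closed graph and nonempty convex values has a fixed point.

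Below, $C$ and $c$ are positive constants that may change from line to line. The notation $O(h^\infty)$ means $O(h^k)$ for every $k$ as $N\to\infty$.

## 9. The lattice and its perturbations

### 9.1. Proof of Lemma 1

Here $N$ and $h$ are fixed, and all bounds are uniform in $\omega$.

The term $w_j\phi(x-t_j)$ depends on at most $|j|+1$ coordinates of $\omega$. For bounded $x$, it and its derivatives in $(x,\omega)$ of any fixed order are $O(e^{-cj^2})$, while $m$ and $M'$ are bounded below. Shifting indices shows that $M(x)-x$ is bounded on $\mathbb R$. Hence the four endpoints in (1) for $j=0$ are bounded and have bounded derivatives.

It follows that $G_{il}=\mathbb E_{t_i}[p_l\psi_i]$ and its first two derivatives are $O(e^{-c(i-l)^2})$. This holds first for $i=0$, and then for all $i$ by shifting. Now $F_{il}=w_iG_{il}-w_lG_{li}$, and $w_i/w_0$ and its derivatives grow at most exponentially in $|i|$. So the series for $J_0$ converges uniformly, together with two derivatives. Its terms are continuous under coordinatewise convergence, and so is its sum.

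Shift equivariance is clear from (2), and it extends these bounds to every $J_j$. Thus $J$ is $C^1$. At $\omega=0$, reflection gives $F_{il}=-F_{1-l,1-i}$, so $J(0)=0$.

Finally, on the unit ball $DJ_0(0)$ is a uniform limit of coordinatewise continuous difference quotients. It is therefore coordinatewise continuous, and so is represented by a pair of summable sequences. ∎

### 9.2. Proof of Lemma 2

For $|k|\le\pi$ and $\xi=k/h$, Poisson summation gives
$$h\sum_je^{ikj}\phi(x-jh)=e^{-\xi^2/2}e^{i\xi x}+O(h^\infty).\tag{4}$$
This is uniform for bounded $x$, and also holds for derivatives in $x$ and $\xi$. At $\omega=0$ we therefore have $m=1+O(h^\infty)$ and $M(x)=x+O(h^\infty)$. By symmetry, $x_0=Nh/2$ and $x_0'=(N+1)h/2$ exactly.

The midpoint rule gives, with derivatives in $x$,
$$R_0(x)=1-\alpha-\Phi(x-h/2)+\Phi(x-Nh-h/2)+O(h^2).$$
For $h=2z/(N+u)$ with $|u|\le1$, this yields $R_0(x_0')=\phi(z)uh+O(h^2)$. By continuity, some $u=O(h)$ makes $R_0(x_0')=h^3$. Then $Nh=2z+O(h^2)$.

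The function $R_0$ is symmetric about $x_0'$, and $R_0''=2z\phi(z)+O(h)$ on $[x_0,x_1]$. On that interval,
$$R_0(x)=h^3+\{z\phi(z)+O(h)\}(x-x_0')^2.\tag{5}$$
So the value given to the $(N+1)$th nearest atom is positive and $O(h)$, which gives (a).

For $j=0$, the probability in (b) is
$$\Phi\Big(\frac{Nh+h-t}2\Big)+\Phi\Big(\frac{Nh+t}2\Big)-1+O(h^\infty)=1-\alpha+\tfrac12\phi(z)h+O(h^2).$$

For each large $N$, both conditions thus hold with a margin at $\omega=0$. The derivative bounds of Section 9.1 and shift equivariance extend them to a ball $\|\omega\|\le\varepsilon$. ∎

### 9.3. Proof of Lemma 3

Let $\hat J_y(k)$ and $\hat J_v(k)$ be the multipliers of $DJ(0)$ on the sequence $(e^{ikj})_j$. Suppose they have no common zero. By Wiener's lemma,
$$\big(\overline{\hat J_y},\overline{\hat J_v}\big)\big/\big(|\hat J_y|^2+|\hat J_v|^2\big)$$
then defines the required right inverse. The kernels are real, so it suffices to exclude a common zero in $[0,\pi]$.

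*Step 1: two variations.* Let $2B(k)$ be the derivative of $Z_0$ at the lattice in the direction $\dot w_j=h\cos jk$. Let $2A(k)$ be its derivative in the direction $\dot t_j=\sin jk$. By (3),
$$2B=-4\sin^2(k/2)\operatorname{Re}\hat J_v,\qquad 2hA=\operatorname{Im}\{(1-e^{-ik})\hat J_y\}.\tag{6}$$

Both variations preserve reflection symmetry about $0$. For such priors, (1) gives
$$\tfrac12(Z_0+1-\alpha)=\Phi(x_0)-\tfrac12+\frac1{w_0}\int_{x_0}^{x_0'}R_0 .$$
Differentiating,
$$\tfrac12\dot Z_0=a\,\dot x_0+h^2\dot x_0'-\rho\,\frac{\dot w_0}h+\frac1h\int_{x_0}^{x_0'}\dot R_0 ,$$
where, by (5),
$$a=\phi(x_0)-\frac{R_0(x_0)}h=\phi(z+h/4)+O(h^2),\qquad \rho=\frac1h\int_{x_0}^{x_0'}R_0=\frac{z\phi(z)h^2}{24}+O(h^3).$$
Up to $O(h^\infty)$, we have $\dot x_0=\dot t_N/2-\dot m'(x_0)$ and $\dot x_0'=\dot t_{N+1}/2-\dot m'(x_0')$.

Put $\xi=k/h$ and $\chi(x)=e^{-\xi^2/2}\cos\xi x$. By (4), again up to $O(h^\infty)$, the first variation has $\dot m=\chi$ and the second has $\dot m=-\xi\chi$. Define
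$$f(t)=\int_{x_0}^{x_0'}\phi(x-t)\,dx,\qquad G=-a\chi'(x_0)-h^2\chi'(x_0')+\frac{1-\alpha}h\int_{x_0}^{x_0'}\chi .$$
Then, uniformly in $k$,
$$B=G-\rho-\sum_{j=1}^Nf(jh)\cos jk+O(h^\infty),\tag{7}$$
$$A=-\xi G+\frac a2\sin Nk-\sum_{j=1}^Nf'(jh)\sin jk+O(h^2).\tag{8}$$

*Step 2: a combination with a sign.* Let
$$T=\frac2h\sin(k/2)\,B+\cos(k/2)\,A .$$
The coefficient of $G$ in $T$ is $O(h^2\xi^3)$, and $|G|\le C(1+\xi)e^{-\xi^2/2}$. So $G$ contributes $O(h^2)$.

Write $S_j=\sin\big((j+\frac12)k\big)$. The sums in (7) and (8) contribute the negative of
$$\sum_{j=1}^N\Big\{\frac{f(jh)}h(S_j-S_{j-1})+\frac{f'(jh)}2(S_j+S_{j-1})\Big\}.$$
For $1\le j<N$, the coefficient of $S_j$ here is $O(h^2\|f'''\|_\infty)=O(h^3)$, by the trapezoid rule. Also $f(t)/h=\frac12\phi(x_0+h/4-t)+O(h^2)$. The displayed sum therefore equals
$$\tfrac12\phi(z+h/4)S_N-\tfrac12\phi(z-h/4)S_0+O(h^2).$$

Now use the identities
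$$S_N=\cos(k/2)\sin Nk+S_0\cos Nk,\qquad \phi(z-h/4)=a+\tfrac12z\phi(z)h+O(h^2),$$
and the value of $\rho$. Uniformly in $k\in[0,\pi]$,
$$T=\tfrac12\sin(k/2)\Big\{a(1-\cos Nk)+\tfrac13z\phi(z)h\Big\}+O(h^2).\tag{9}$$

*Step 3: bounded frequencies.* Suppose there is a common zero $k_N$ for infinitely many $N$. Then $T(k_N)=0$, and (9) forces $k_N=O(h)$. Pass to a subsequence along which $k_N/h\to\xi_*\ge0$. Dividing (9) by $h$ gives $\xi_*(1-\cos2z\xi_*)=0$. Hence $\sin z\xi_*=0$.

The sum in (7) is a Riemann sum. As a function of $\xi$, $2B$ converges locally uniformly, with derivatives, to
$$\lambda(\xi)=2\phi(z)\xi e^{-\xi^2/2}\sin z\xi-\Delta(\xi)\cos z\xi,$$
where
$$\Delta(\xi)=\int_{-z}^z\phi(u)\cos\xi u\,du-(1-\alpha)e^{-\xi^2/2}.$$
Since $B$ is even and $B(0)=0$, the ratio $2B/\xi^2$ converges locally uniformly to $\lambda/\xi^2$, both being extended continuously to $0$. By (6), $\lambda/\xi^2$ vanishes at $\xi_*$. Its value at $0$ is $2z\phi(z)-z\phi(z)>0$. So $\xi_*>0$ and $\Delta(\xi_*)=0$.

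On the other hand, $\sin z\xi_*=0$ gives
$$\Delta(\xi_*)=\alpha e^{-\xi_*^2/2}\pm\int_{\mathbb R}\phi(z+|u|)\cos\xi_*u\,du .$$
Let $Y$ be Cauchy with scale $z$, so that $\phi(z+|u|)=e^{-z^2/2}\phi(u)\,\mathbb Ee^{iuY}$. For every $\xi$,
$$\int_{\mathbb R}\phi(z+|u|)\cos\xi u\,du=e^{-\xi^2/2}\,e^{-z^2/2}\,\mathbb E\big[e^{-Y^2/2}\cosh\xi Y\big].$$
This equals $\alpha$ at $\xi=0$, so it exceeds $\alpha e^{-\xi^2/2}$ for $\xi>0$. Thus $\Delta(\xi_*)\neq0$, a contradiction. ∎

## 10. Periodic patterns and steering

### 10.1. Proof of Lemma 4

Let $N\equiv1\pmod4$. We first find periodic priors with exact coverage at the atoms and nonzero flux. We then exchange that flux for a slope.

*Step 1: the periodic equations.* Let $g$ and $\beta$ be $4$-periodic sequences near $1$, each summing to $4$ over a period. Put
$$t_0=0,\qquad t_{j+1}-t_j=hg_j,\qquad w_j=h\beta_j .$$
Poisson summation gives $m=1+O(h^\infty)$ and $M(x)=x+O(h^\infty)$, with derivatives.

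For $x\in[x_j,x_{j+1}]$, the atoms $t_{j+1},\dots,t_{j+N}$ form four progressions of step $4h$, with ends within $O(h)$ of $x\pm z$. Apply the midpoint rule on each progression to $\phi-\phi(z)$, which vanishes at $\pm z$. This gives
$$\sum_{i=j+1}^{j+N}w_i\{\phi(x-t_i)-\phi(z)\}=1-\alpha-2z\phi(z)+O(h^2).$$
These atoms have total weight $h(N-1+\beta_{j+1})$. Hence
$$R_j(x)=h\phi(z)(1-\beta_{j+1})+O(h^2).$$

Up to $O(h^2)$, we also have
$$x_j-t_j=z+\tfrac h2(g_j-1),\qquad t_j-x_{j-N}=z+\tfrac h2(g_{j-1}-1),$$
and the first and third intervals in (1) have lengths $hg_{j+2}/2$ and $hg_{j+1}/2$. Integrating (1),
$$\beta_jZ_j=\tfrac12h\phi(z)\{\mathcal E_j+O(h)\},\tag{10}$$
where
$$\mathcal E_j=\beta_j(g_{j-1}+g_j-2)+(1-\beta_{j+1})g_{j+1}+(1-\beta_{j-1})g_{j+2}.$$

The functions $x_j$, $x_j'$ and $Z_j$ extend holomorphically to a complex neighbourhood of $g=\beta=1$ that is independent of $N$. Indeed, the Poisson estimates for $m$ and $M$ hold there for $|\operatorname{Im}x|\le1$. The estimates above are unchanged on this neighbourhood, so (10) also holds for derivatives.

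Both $(\beta_jZ_j)$ and $(\mathcal E_j)$ sum to zero over a period, the former by (3). At $g=\beta=1$,
$$\dot{\mathcal E}_j=\dot g_{j-1}+\dot g_j-\dot\beta_{j-1}-\dot\beta_{j+1}.$$
This maps onto the three-dimensional space of zero-sum sequences. Variations with $\dot g_{j+2}=-\dot g_j$ give two dimensions, and $\dot\beta_j=(-1)^j$ gives the third.

Let $\Sigma_N=\{Z=0\}$ and $\Sigma_\infty=\{\mathcal E=0\}$. By the implicit function theorem, near $g=\beta=1$ these sets are graphs of analytic maps over one fixed three-dimensional ball, and the maps converge uniformly as $N\to\infty$.

*Step 2: the flux.* On $\Sigma_N$, the quantity $\mathcal J=w_jJ_j$ does not depend on $j$, by (3). Multiply it by $t_{j+1}-t_j$, sum over a period, and use periodicity in (2). We obtain
$$4h\mathcal J=\int_0^{4h}m\sum_{i<l}(t_l-t_i)p_ip_l(\psi_i-\psi_l)\,dx=-\int_0^{4h}m\,\Gamma\,dx,\tag{11}$$
where $\Gamma=\sum_ip_i\psi_i(t_i-M)$. Taking the last integral over $[x_0,x_4]$ and splitting it at the switching points shows that $\mathcal J$ is analytic on $\Sigma_N$.

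Let $r(u)$ be the distance from $u$ to its $(N+1)$th nearest atom. With $r=r(M(x))$, the function
$$H(x)=(1-\alpha)r^2-\sum_ip_i\{r^2-(t_i-M)^2\}_+$$
is continuous and periodic. Between switching points,
$$H'=-2M'\Gamma-\sum_ip_i(t_i-M)\{r^2-(t_i-M)^2\}_+ .$$
Integrate this over a period, and put $f_r(s)=s(r^2-s^2)_+\phi(s)$. Then (11) becomes
$$4h\mathcal J=\frac12\int_0^{4h}\sum_iw_if_{r(u)}(t_i-u)\,du+O(h^\infty).\tag{12}$$

Let $\Psi$ be the $4h$-periodic function of mean zero with $\Psi''=\sum_iw_i\delta_{t_i}-1$. It is $O(h^2)$ and has a periodic primitive that is $O(h^3)$. The function $f_r$ is odd, and $f_r'$ jumps by $\pm2r^2\phi(r)$ at $\pm r$. Integrate by parts twice, and once more in the smooth part. Since $r=z+O(h)$,
$$\sum_iw_if_r(t_i-u)=2z^2\phi(z)\{\Psi(u+r)-\Psi(u-r)\}+O(h^3).\tag{13}$$

As $u$ increases, the endpoints $u\pm r(u)$ move alternately. The left one rests at $t_j$ while the right one crosses $(t_{j+N},t_{j+N+1})$ at speed $2$. Then the right one rests at $t_{j+N+1}$ while the left one crosses $(t_j,t_{j+1})$. Over a period, the contributions of the moving endpoints cancel. Therefore
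$$\int_0^{4h}\{\Psi(u+r)-\Psi(u-r)\}\,du=\frac h2\sum_{j=0}^3g_j\{\Psi(t_{j+N+1})-\Psi(t_{j-N})\}.\tag{14}$$

Let $h\ell_j$ be the value of $\Psi'$ at $(t_j+t_{j+1})/2$, so that $\Psi(t_{j+1})-\Psi(t_j)=h^2g_j\ell_j$. The numbers $\ell_j$ are determined by
$$\ell_j-\ell_{j-1}=\beta_j-\tfrac12(g_{j-1}+g_j),\qquad\sum_{j=0}^3g_j\ell_j=0.\tag{15}$$
Modulo $4$, we have $j+N+1\equiv j+2$ and $j-N\equiv j+3$. So (12)–(14) give, uniformly on $\Sigma_N$,
$$\mathcal J=-\tfrac18z^2\phi(z)h^2\sum_{j=0}^3g_jg_{j+2}\ell_j+O(h^3).\tag{16}$$

*Step 3: the flux is not identically zero.* For small $\gamma$, take, in the order $j=0,1,2,3$,
$$\beta=(1-\gamma,\ 1,\ 1+\gamma,\ 1),$$
$$g=(1+\gamma+\gamma^2,\ \ 1-\gamma+\gamma^2,\ \ 1+\gamma-\gamma^2,\ \ 1-\gamma-\gamma^2).$$
Then $\mathcal E_0=\mathcal E_2=0$, because $g_3+g_0=g_1+g_2=2$ and $\beta_1=\beta_3=1$. Also
$$\mathcal E_1=2\gamma^2+\gamma(g_3-g_2)=0,\qquad \mathcal E_3=-2\gamma^2+\gamma(g_0-g_1)=0 .$$
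So this curve lies in $\Sigma_\infty$. The solution of (15) is
$$2\ell=(\gamma^3-\gamma+\gamma^2,\ \ \gamma^3-\gamma-\gamma^2,\ \ \gamma^3+\gamma-\gamma^2,\ \ \gamma^3+\gamma+\gamma^2).$$
The sum in (16) is therefore $\gamma^3(g_0g_2+g_1g_3)$, which is nonzero for small $\gamma\ne0$.

Fix one such $\gamma$. By (16) and the convergence of the graphs, $\mathcal J$ is not identically zero on $\Sigma_N$ for large $N$. By analyticity, it does not vanish identically on any neighbourhood of the lattice in $\Sigma_N$.

*Step 4: exchanging flux for slope.* Fix such an $N$, large enough for Lemma 3. Let $W$ be the seven-dimensional space of $4$-periodic pairs $(y,v)$ with $y_0=0$.

The right inverse in Lemma 3 preserves periodicity, and translating all atoms leaves $J$ unchanged. Hence $DJ(0):W\to\mathbb R^4$ is onto. Near $0$, the set $\mathcal M=\{\omega\in W:J(\omega)=0\}$ is therefore a three-dimensional manifold.

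The pairs $(g,\beta)$ parametrize the hyperplane $\sum_{j=0}^3v_j=0$ in $W$ near $0$. Suppose a neighbourhood of $0$ in $\mathcal M$ lay in this hyperplane. By (3) it would lie in $\Sigma_N$. As the dimensions agree, it would contain a neighbourhood of the lattice in $\Sigma_N$. This contradicts Step 3.

So $\mathcal M$ contains arbitrarily small points at which $v$ has nonzero mean. The reflection $(y_j,v_j)\mapsto(-y_{-j},-v_{-j-1})$ preserves $J=0$ and reverses the sign of that mean. ∎

### 10.2. Proof of Proposition 2

Let $S$ be the right inverse from Lemma 3. For $u$ and $e$ in sufficiently small closed balls, the map
$$f\mapsto f-J(u+Sf)+e$$
is a contraction of a small closed ball in $\ell^\infty$. Let $f$ be its fixed point, and put $\mathcal R(u,e)=u+Sf$. Choose the radii so that $\|\mathcal R(u,e)\|\le\varepsilon/2$.

Then $J(\mathcal R(u,e))=e$. By uniqueness, $\mathcal R$ commutes with shifts, and $\mathcal R(u,0)=u$ whenever $J(u)=0$. In the product topologies the balls are compact, and the graph of $(u,e)\mapsto f$ is closed by Lemma 1. So $\mathcal R$ is uniformly continuous in those topologies.

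Choose $\omega^\pm$ from Lemma 4 inside the ball allowed for $u$. For $bL\le j<(b+1)L$, put
$$u(s)_j=\frac{1+s_b}2\,\omega_j^++\frac{1-s_b}2\,\omega_j^- ,$$
and set $\Omega(s,e)=\mathcal R(u(s),e)$. Properties 1 and 2 follow.

Uniform continuity and shift equivariance give $K$ and $\eta$, independent of $L$, with the following property. If $u$ agrees with $\omega^\pm$ on $[j-K,j+K]$ and $\|e\|\le\eta$, then $\mathcal R(u,e)_j$ is within $\bar v/2$ of $\omega_j^\pm$. Hence $s_b=\pm1$ implies
$$\pm V_b\ge L\bar v/2-2K\varepsilon .$$
A large multiple $L$ of $4$ gives property 3. ∎

## 11. Matching priors in regular models

### 11.1. Placing a configuration in the parameter space

The constants $N,h,\varepsilon,L,\eta$ are now fixed. Let $\tau(\theta)=\int_0^\theta\sqrt{I}$. On the line, put $\sigma_n=\sqrt n$. On the circle, let $K_n$ be the least multiple of $L$ exceeding $\sqrt n\,\tau(2\pi)/h$, and put $\sigma_n=K_nh/\tau(2\pi)$. In both cases $\sigma_n/\sqrt n\to1$. Define
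$$\theta_n(t)=\tau^{-1}(t/\sigma_n).$$

Let $\mathcal C_n$ be the set of configurations with $\|\omega\|\le\varepsilon$, with the product topology. On the circle, require also that $\omega$ be $K_n$-periodic and that $v$ sum to zero over a period. There we read $t$ modulo $K_nh$, atom indices modulo $K_n$, and block indices modulo $K_n/L$, and we measure differences cyclically.

Each $\omega\in\mathcal C_n$ gives a measure on $\Theta$ with atoms $\vartheta_j=\theta_n(t_j)$ and weights $w_j$. Write $m_n$ for its marginal density and $p^n_j$ for its posterior weights.

We need two consequences of Assumption 1. First, for all large $n$, part 2 gives
$$\int\sqrt{q^n_{\theta_n(t)}q^n_{\theta_n(t')}}\le e^{-c\min(\sqrt n|t-t'|,\ |t-t'|^2)}\le Ce^{-|t-t'|/h}.\tag{17}$$
Put $\Lambda_j=q^n_{\vartheta_j}/q^n_{\theta_n(t)}$. Since $w_j\le he^{|j|/4}$, subadditivity of the square root gives, for bounded $t$,
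$$\mathbb E_{\theta_n(t)}\Big(\sum_{|j|>K}|j|w_j\Lambda_j\Big)^{1/2}\le C\sum_{|j|>K}|j|^{1/2}e^{-7|j|/8}.\tag{18}$$
In particular, the posterior and its mean exist almost everywhere on $\{m_n>0\}$.

Second, local asymptotic normality holds along any sequence of base points $\theta^0_n$. If $u_n\to u$ and $\theta_n^1=\theta^0_n+u_n/\sqrt{nI(\theta_n^0)}$, then under $P^n_{\theta_n^0}$,
$$\log\big(q^n_{\theta^1_n}/q^n_{\theta_n^0}\big)=uU_n-u^2/2+o_P(1),\qquad U_n\Rightarrow N(0,1),\tag{19}$$
where $U_n$ is the standardized score.

For a fixed base point, (19) is Theorem 7.2 of van der Vaart (1998). Its proof applies to moving base points when the differentiability is uniform and the squared scores are uniformly integrable. The first condition follows from part 1 of the assumption. Together with $\sqrt{q_{\theta\pm\delta}}\ge0$, it gives $\|(\delta|\zeta_\theta|-\sqrt{q_\theta})_+\|=o(\delta)$ uniformly in $\theta$. Therefore
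$$\sup_\theta\int\zeta_\theta^2\,\mathbf 1\{\delta|\zeta_\theta|>2\sqrt{q_\theta}\}\,d\nu\to0\quad\text{as }\delta\to0,$$
which is the second condition.

### 11.2. Boundary randomization

Let $\mathcal P_n$ be the set of sequences $(\psi_j)$ of measurable functions from samples to $[0,1]$, modulo null sets. Give each coordinate the weak* topology. Then $\mathcal P_n$ is compact, convex and metrizable.

Let $o_j$ and $c_j$ be the posterior masses of the open and closed balls about the posterior mean whose boundary passes through $\vartheta_j$. Let $\mathcal B_n(\omega)$ consist of those $\psi\in\mathcal P_n$ that satisfy, almost everywhere on $\{m_n>0\}$ and for all $j$,
$$\sum_ip_i^n\psi_i=1-\alpha,\qquad p_j^n\psi_j\le(1-\alpha-o_j)_+,\qquad p_j^n(1-\psi_j)\le(c_j-1+\alpha)_+.\tag{20}$$
The values of any credible ball at the atoms satisfy (20). Conversely, wherever $p_j^n>0$, (20) forces $\psi_j=1$ strictly inside the credible radius and $\psi_j=0$ strictly outside it. So each member of $\mathcal B_n(\omega)$ agrees with a credible ball at all atoms of positive posterior mass.

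Define
$$F^n_{il}=w_i\,\mathbb E_{\vartheta_i}\big[p^n_l(\psi_i-\psi_l)\big],\qquad J_j^n(\omega,\psi)=\frac1{w_j}\sum_{i\le j<l}F^n_{il}.$$
On the circle, the sum is over integers with $l-i\le K_n/2$, and pairs with equality receive weight $\frac12$. For $\psi\in\mathcal B_n(\omega)$, identity (3) holds for $J^n$ and the coverage errors in the actual model. Since $p_i^np_l^n\le\sqrt{p_i^np_l^n}$, (17) gives
$$|F^n_{il}|\le C\sqrt{w_iw_l}\,e^{-|i-l|}.\tag{21}$$

**Lemma 5.** *For each large $n$, the correspondence $\mathcal B_n$ has nonempty convex values and closed graph, and each $J^n_j$ is continuous on $\mathcal C_n\times\mathcal P_n$.*

*Proof.* Nonemptiness and convexity are clear. Let $(\omega^k,\psi^k)\to(\omega,\psi)$. Each weighted likelihood converges in $L^1$, and the argument for (18) controls the tails. So, along a subsequence, the posterior weights converge in $\ell^1$ and the posterior means converge, almost everywhere on $\{m_n>0\}$.

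On that set, $\liminf_k o_j^k\ge o_j$ and $\limsup_k c_j^k\le c_j$. Integrate (20) against any nonnegative integrable function supported there. The left sides converge, and Fatou's lemma for bounded functions controls the right sides. Hence the graph is closed.

Finally, $p_l^nq^n_{\vartheta_i}$ is continuous in $\omega$ as an element of $L^1$. So each $F^n_{il}$ is continuous, and (21) makes the series for $J_j^n$ converge uniformly. ∎

### 11.3. Comparison with the Gaussian experiment

**Lemma 6.** *As $n\to\infty$, $J^n_j(\omega,\psi)-J_j(\omega)\to0$ uniformly over $j$, $\omega\in\mathcal C_n$ and $\psi\in\mathcal B_n(\omega)$. For all large $n$ and all $\omega\in\mathcal C_n$, every $\theta$ that is not an atom lies in the open credible ball with $P_\theta^n$-probability greater than $1-\alpha$.*

*Proof.* It suffices to check both claims along a subsequence of an arbitrary sequence of configurations $\omega^n$, randomizations, indices and points. Relabel so that the index is $0$, or so that the point lies between atoms $0$ and $1$. This only moves the origin of $\tau$, and (17)–(19) are uniform in that origin. Pass to a subsequence along which $\omega^n\to\omega$ coordinatewise. The limit is admissible by Lemma 2.

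Let $t^{(n)}\to t$, and draw the sample from $P^n_{\theta_n(t^{(n)})}$. By (19), any finitely many of the ratios $\Lambda_j$ converge jointly in law to $\phi(X-t_j)/\phi(X-t)$, where $X\sim N(t,1)$.

Use the local coordinate $\sqrt{nI(\theta_n(0))}\,\{\theta-\theta_n(0)\}$. In this coordinate, atom $j$ converges to $t_j$ and is bounded by $C(1+|j|)$. By (18), the posterior weights and the centre of the ball converge jointly in law to $(p(X),M(X))$ in $\ell^1\times\mathbb R$. On the circle, the ball is an arc centred at the argument of $\sum_jp_j^ne^{i\vartheta_j}$, and expanding this argument gives the same limit.

Almost surely, $M(X)$ is not the midpoint of two atoms. By condition (a), its $N$ nearest atoms have posterior mass less than $1-\alpha$, and its $N+1$ nearest have mass greater than $1-\alpha$. These inequalities are stable under convergence. So, with probability tending to one, the credible ball in the actual model has exactly $N$ interior atoms and one boundary atom. Its values at the atoms converge in law, jointly with the posterior weights, to those in (1).

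Taking $t^{(n)}$ to be atom $i$ gives $F^n_{il}\to F_{il}(\omega)$. By (21), $J_0^n\to J_0(\omega)$. Lemma 1 gives $J_0(\omega^n)\to J_0(\omega)$. This proves the first claim.

Now take $t^{(n)}$ strictly between atoms $0$ and $1$, with limit $t\in[t_0,t_1]$. By the argument after Definition 3, the lower limit of its coverage by the open ball is at least
$$\mathbb P_t\{t+t_{-N}<2M(X)<t+t_{N+1}\}.$$
This exceeds $1-\alpha$ by condition (b). ∎

### 11.4. Proof of Theorem 1

Take $n$ large enough that Lemmas 5 and 6 apply, with flux error at most $\eta$. This choice does not involve $\mu$.

Let $\mu_a$ be the $\mu$-mass of the cell $\theta_n([aLh,(a+1)Lh))$. For a configuration $\omega$, periodic in the case of the circle, define
$$D_b=\sum_{j=bL}^{(b+1)L-1}\frac{w_j}{w_{bL}},\qquad \kappa_a=\sum_bD_be^{-|a-b|},\qquad Q_b=\sum_a\frac{\mu_a}{\kappa_a}e^{-|a-b|}.$$
These are continuous in $\omega$ for the product topology. They satisfy
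$$1\le D_b\le Le^L,\qquad\kappa_a\ge1,\qquad \Big|\log\frac{Q_{b+1}}{Q_b}\Big|\le1,\qquad\sum_bD_bQ_b=1.\tag{22}$$

Consider triples
$$(s,e,\psi)\in[-1,1]^{\mathbb Z}\times[-\eta,\eta]^{\mathbb Z}\times\mathcal P_n .$$
On the circle, restrict $s$ and $e$ to have periods $K_n/L$ and $K_n$. Put $\omega=\Omega(s,e)$. On the line let $\tilde\omega=\omega$. On the circle, obtain $\tilde\omega$ by subtracting from $v$ its mean. In both cases $\tilde\omega\in\mathcal C_n$.

Write $[\,\cdot\,]_c$ for truncation to $[-c,c]$. Send $(s,e,\psi)$ to the set of triples $(s',e',\psi')$ with
$$s_b'=\Big[s_b+\log\frac{Q_{b+1}(\omega)}{Q_b(\omega)}-V_b(\omega)\Big]_1,$$
$$e_j'=\big[J_j(\tilde\omega)-J^n_j(\tilde\omega,\psi)\big]_\eta,\qquad\psi'\in\mathcal B_n(\tilde\omega).$$
By Proposition 2 and Lemmas 1 and 5, the Kakutani–Fan–Glicksberg theorem gives a fixed point.

At the fixed point,
$$V_b=\log(Q_{b+1}/Q_b)\quad\text{for every }b.\tag{23}$$
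This is immediate if $|s_b|<1$. If $s_b=1$, then $V_b\le\log(Q_{b+1}/Q_b)\le1\le V_b$, by (22) and Proposition 2. The case $s_b=-1$ is symmetric. On the circle, summing (23) shows that $v$ has mean zero. So $\tilde\omega=\omega$ in both cases.

Since $\psi\in\mathcal B_n(\omega)$, Lemma 6 shows that the truncation of $e$ is inactive. Thus $e=J(\omega)-J^n(\omega,\psi)$. But $J(\omega)=e$ by Proposition 2, so
$$J^n(\omega,\psi)=0 .$$
By (3), every atom has coverage exactly $1-\alpha$. By Lemma 6, every other point has coverage greater than $1-\alpha$.

By (23), we may rescale the weights so that $w_{bL}=Q_b$ for all $b$. Block $b$ then has mass $D_bQ_b$. By (22), $\Pi=\sum_jw_j\delta_{\vartheta_j}$ is a probability measure, and it is matching.

To construct the coupling, draw $\theta\sim\mu$ and let $a$ be its cell. Choose block $b$ with probability
$$D_be^{-|a-b|}/\kappa_a\le Le^Le^{-|a-b|}.$$
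Then choose an atom $\theta'$ of that block with probability proportional to its weight. The law of $\theta'$ is $\Pi$, and $d(\theta,\theta')\le C(|a-b|+2)/\sqrt n$. The exponential bound follows. ∎

### 11.5. Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Suppose $\sqrt n\,W_1(\delta_{\theta_0},\Pi_n)\to0$ along a subsequence. Bounded information gives
$$\|P_\theta^n-P^n_{\theta_0}\|_{\mathrm{TV}}\le C\sqrt n\,d(\theta,\theta_0).$$
So the marginal law of the sample is within $o(1)$ of $P^n_{\theta_0}$ in total variation.

Let $D(x)$ be the posterior expectation of $|\theta-\theta_0|$. Its marginal expectation is $o(n^{-1/2})$. We have $|M-\theta_0|\le D$, and Markov's inequality bounds the credible radius by $2D/\alpha$. So, with $P^n_{\theta_0}$-probability tending to one, the credible ball lies within $o(n^{-1/2})$ of $\theta_0$.

By (19), the laws at $\theta_0+n^{-1/2}$ are contiguous to those at $\theta_0$. The coverage at $\theta_0+n^{-1/2}$ therefore tends to zero, a contradiction. ∎

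*Proof of Corollary 1.* The normal affinity is $e^{-d^2/8}$, so Assumption 1 holds. For the prior constructed above, the posterior mean is strictly increasing in the sample mean. Almost surely, then, no two atoms are equidistant from it. So the values of the credible ball at the atoms are uniquely determined and depend only on the sample mean. By Lemma 6, the open ball already gives the required coverage at all other points. Thus every credible ball is a confidence set.

Finally, multiplying the parameter and the sample mean by $\sqrt{n/n_0}$ turns the problem at sample size $n$ into the problem at sample size $n_0$. Apply Theorem 1 to the rescaled $\mu$, and scale back. ∎
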